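\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{W^{1,p}_0}
\newcommand{\pw}[1]{#1^{\langle p-1\rangle}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}

\title[Sharp Rates of Shape Stability]{Sharp Rates of Shape Stability for Optimal Control in Coefficients of Nonlinear Systems of Hammerstein Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
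We study optimal control in the coefficients of an orthotropic $p$-Laplace type Dirichlet problem, $p\ge2$, coupled with a Hammerstein equation. Kupenko and Manzo proved Mosco-stability of this problem along two classes of domain perturbations. We allow arbitrary open subsets of a bounded set in $\R^N$. For bounded sources, we show that the state is H\"older continuous with respect to the $W^{1,p}$-distance between the torsion functions of the domains, uniformly over all measurable controls with ellipticity bounds $\alpha<\beta$. The exponent is explicit and is optimal for every $2\le p\le N$. For $p>2$ it is strictly less than $(\alpha/\beta)^{1/p}$. For $p>N$ we find the optimal exponent with respect to the Hausdorff complementary distance. Sharp rates for the optimal values follow when the Hammerstein equation is posed on a fixed set and its solutions depend H\"older continuously on the state. For solenoidal controls, convergence of the torsion functions implies Mosco-stability, provided one optimal triplet is attainable and the sets carrying the Hammerstein equation converge in measure. For positive sources this convergence is also necessary.
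\end{abstract}

\maketitle

\section{Introduction}

Our purpose is to determine which domain perturbations leave an optimal control problem (OCP) in coefficients stable, and how fast the perturbed problems converge. The problem is
\begin{gather}
\int|z-z_d|^p\,dx\longrightarrow\inf,\label{i1}\\
z+BF(y,z)=g,\label{i2}\\
-\sum_{i,j=1}^N\partial_i\big(a_{ij}|\partial_jy|^{p-2}\partial_jy\big)+|y|^{p-2}y=f\ \text{ in }\Omega,\qquad y\in\W(\Omega).\label{i3}
\end{gather}
Here $2\le p<\infty$, $\Omega$ is an open subset of a bounded open set $D\subset\R^N$, $B$ is a positive linear operator, and $F$ is nonlinear and need not be monotone. The control is the measurable matrix $\U=[a_{ij}]$, whose eigenvalues lie in $[\alpha,\beta]$.

Kupenko and Manzo \cite[Theorem 5.3]{KM}, building on D'Apice, De Maio and Kogut \cite{DDK}, proved that this OCP is Mosco-stable for solenoidal controls. They treat Hausdorff complementary convergence under a uniform Wiener condition \cite{BT}, and convergence to a $p$-stable domain in the sense of Dancer \cite{Dan}. Among their hypotheses is a property $(\mathfrak B)$, by which every solution of \eqref{i2} persists under perturbations of $y$. They obtain convergence of the optimal values and weak convergence of the optimal triplets, without a rate.

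The qualitative theory of Dirichlet problems in varying domains is well developed; see Dal Maso \& Murat \cite{DM1,DM2} and Calvo-Jurado \& Casado-D\'iaz \cite{CC}. For linear equations, rates were obtained by Savar\'e \& Schimperna \cite{SS} in Lipschitz domains, by Arrieta \& Barbatis \cite{AB} for bi-Lipschitz deformations, and by Davies \cite{Dav} under a Hardy inequality. On general open sets, Bucur \cite{Bu} estimated resolvent differences of the Laplacian by differences of torsion functions, and Sato \cite{Sa} recently used the torsional rigidity to quantify linear problems whose solutions vanish in the limit. For \eqref{i1}--\eqref{i3} we need an estimate that covers nonlinear equations and irregular sets, in terms of a distance that does not involve the unknown control.

Let $w_\Omega\in\W(\Omega)$ solve $-\sum_i\partial_i(|\partial_iw|^{p-2}\partial_iw)=1$ in $\Omega$, and let $d(\Omega,\Omega')$ be the $L^p$-norm of $\nabla(w_\Omega-w_{\Omega'})$. Put
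\begin{equation}\label{theta}
\theta=1-\frac pm,\qquad
m=\min\Big\{\frac1{1-\lambda}+\frac{p-1}{1-\mu}:\ 0<\lambda,\mu<1,\ \lambda^{p-1}\mu=\frac\alpha\beta\Big\}.
\end{equation}
Our central result (Theorems \ref{T:main} and \ref{T:sharp}) is that, for bounded $f$, the solutions of \eqref{i3} satisfy
\begin{equation}\label{i4}
\sup_{\U}\|y_{\Omega,\U}-y_{\Omega',\U}\|_{W^{1,p}(D)}\le C\,d(\Omega,\Omega')^{\theta}
\quad\text{for all open }\Omega,\Omega'\subset D,
\end{equation}
and that $\theta$ is the best exponent whenever $2\le p\le N$. A comparison of decay rates in thin tubes suggests the exponent $(\alpha/\beta)^{1/p}$, but in this range that guess is right only for $p=2$. For $p>N$ we also prove an estimate in the Hausdorff complementary distance, with the optimal exponent $\frac{p-N}{p(p-1)}$. We do not claim that $\theta$ is optimal in \eqref{i4} when $p>N$.

The proof of \eqref{i4} rests on a weak-type bound, with exponent $m$, for the quotient of the torsion functions of two different operators. That bound comes from a pointwise inequality which extends the Picone inequality of Allegretto \& Huang \cite{AH}. Deriving a sharp integral estimate from a special pointwise inequality is in the spirit of Burkholder \cite{Bur}, and the bound resembles Astala's area distortion theorem \cite{As}, although we use no result of these two papers. The optimality proof uses the perforations of Cioranescu \& Murat \cite{CM}.

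Section \ref{S:set} formulates the OCP, and Section \ref{S:dom} proves the estimates. In Section \ref{S:mosco} we strengthen the stability theorem of \cite{KM} in three ways.
\begin{itemize}
\item For solenoidal controls, both geometric hypotheses are replaced by the condition $d(\Omega_\e,\Omega)\to0$, which is also necessary if $f$ is a positive function. Only one optimal triplet has to persist, and the optimal states converge strongly. The sets on which \eqref{i2} is posed are assumed to converge in measure; see Remarks \ref{R:comp} and \ref{R:meas}.
\item If $f$ is bounded and the solution set of \eqref{i2}, posed on a fixed set, is H\"older continuous in $y$, we obtain the sharp rate for the optimal values. No solenoidal constraint is needed for this.
\item If $f$ is bounded, $F$ is Lipschitz in $y$, and \eqref{i2} is posed on a fixed set, the persistence hypothesis can be replaced by a small tolerance in \eqref{i2}. We find the sharp power for that tolerance.
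\end{itemize}

\section{Notation and preliminaries}

We fix a bounded open set $D\subset\R^N$, numbers $0<\alpha<\beta$, and exponents $2\le p<\infty$, $q=p/(p-1)$. For $\xi\in\R^N$ we write
\[
|\xi|=\Big(\sum_i|\xi_i|^p\Big)^{1/p},\qquad \pw\xi=\big(|\xi_i|^{p-2}\xi_i\big)_{i=1}^N,
\]
and we put $\Delta_pv=\Div\pw{(\nabla v)}$. Functions in $\W(\Omega)$ are extended by zero and normed by $\|v\|^p=\int|\nabla v|^p$. The norm of $L^r(D)$ is $\|\cdot\|_r$, the Lebesgue measure of $E$ is $|E|$, and $T_kv=\max\{-k,\min\{v,k\}\}$. Integrals without a domain are taken over $D$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p,N,\alpha,\beta,D$.

We often use the following fact \cite[Chapter 1]{HKM}: if $v\in W^{1,p}(\R^N)$ and $|v|\le\psi$ for some $\psi\in\W(\Omega)$, then $v\in\W(\Omega)$.

\smallskip
\textit{Controls and monotone operators.} Let $\M$ be the set of measurable symmetric matrix fields on $D$ that have eigenvalues in $[\alpha,\beta]$ and, if $p>2$, are diagonal.

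\begin{remark}
For $p>2$, $\M$ is exactly the class $M_p^{\alpha,\beta}(D)$ of \cite{KM}. Indeed, that class requires $\U(\pw\zeta-\pw\eta)\cdot(\zeta-\eta)\ge0$. Take $\eta=e_j$ and $\zeta=e_j+t\xi$, divide by $t^2$, and let $t\downarrow0$. This gives $\xi_j\sum_ia_{ij}\xi_i\ge0$ for all $\xi$, so $a_{ij}=0$ for $i\ne j$. For $p=2$, the bound $\beta$ is imposed in \cite{KM} on the entries, and our upper estimates apply to that class with $N\beta$ in place of $\beta$.
\end{remark}

For $\U\in\M$ and $f\in W^{-1,q}(D)$, set
\[
A(\U,v)=-\Div\big(\U\pw{(\nabla v)}\big)+|v|^{p-2}v,\qquad
J_\U(v)=\tfrac1p\langle A(\U,v),v\rangle-\langle f,v\rangle .
\]
Since $p\ge2$, we have the elementary inequality
\begin{equation}\label{breg}
\mathcal R(\xi,\eta):=|\xi|^p-p\,\pw\eta\cdot\xi+(p-1)|\eta|^p\ge c(p)|\xi-\eta|^p .
\end{equation}
When $p=2$, both $|\cdot|$ and $\mathcal R$ are rotation invariant. Thus, for every $p$, pointwise computations may be done in an orthonormal basis in which $\U(x)$ is diagonal. In particular,
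\begin{equation}\label{conv}
J_\U(v)-J_\U(y)-\langle A(\U,y)-f,v-y\rangle\ge c\|v-y\|^p,\qquad v,y\in\W(D),
\end{equation}
and hence $\langle A(\U,v)-A(\U,y),v-y\rangle\ge c\|v-y\|^p$.

The weak solution $y_{\Omega,\U}=y_{\Omega,\U}(f)$ of \eqref{i3} is the unique minimizer of $J_\U$ on $\W(\Omega)$. It satisfies
\begin{equation}\label{data}
\|y_{\Omega,\U}(f)-y_{\Omega,\U}(\hat f)\|^{p-1}\le C\|f-\hat f\|_{W^{-1,q}(D)} .
\end{equation}
We freely use the weak comparison principle and the boundedness of solutions with bounded sources.

\begin{lemma}\label{L:red}
Let $y=y_{\Omega,\U}$, $y'=y_{\Omega',\U}$ and $X=\W(\Omega)\cap\W(\Omega')$. Then
\[
\|y-y'\|^p\le C\big(\min_XJ_\U-J_\U(y)\big)+C\big(\min_XJ_\U-J_\U(y')\big).
\]
\end{lemma}

\begin{proof}
Let $v$ minimize $J_\U$ on $X$. Apply \eqref{conv} to the pairs $(v,y)$ and $(v,y')$. The linear terms vanish, and the triangle inequality gives the claim.
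\end{proof}

\textit{Hammerstein operators.} We assume the following throughout.
\begin{enumerate}
\item[$(H_1)$] $B:L^q(D)\to L^p(D)$ is linear and bounded, and $\langle\phi,B\phi\rangle\ge0$ for all $\phi$.
\item[$(H_2)$] $F:\W(D)\times L^p(D)\to L^q(D)$ is continuous in its first argument, and $t\mapsto\langle F(y,z+t\phi),\phi\rangle$ is continuous for all $y,z,\phi$.
\item[$(H_3)$] For each $R>0$ there are a seminorm $[\,\cdot\,]_R$ on $L^p(D)$, which tends to zero on weakly null sequences, and a continuous function $C_R$ with $C_R(t)=o(t)$ as $t\downarrow0$, such that
\[
\langle F(y,z_1)-F(y,z_2),z_1-z_2\rangle\ge-C_R([z_1-z_2]_R)\quad\text{if }\|y\|,\|z_1\|_p,\|z_2\|_p\le R .
\]
\end{enumerate}
Condition $(H_3)$ is the semi-bounded variation assumed in \cite{KM}. Unlike \cite{KM}, we do not require $F$ to be compact in $y$, so $F$ may depend pointwise on $\nabla y$.

\subsection{Torsion functions}
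The torsion function $w_\Omega\in\W(\Omega)$ solves $-\Delta_pw_\Omega=1$ in $\Omega$. It satisfies $0\le w_\Omega\le w_D$ and $\|w_\Omega\|^p=\int w_\Omega\le C$. The next lemma is a form of the torsional Hardy inequality of Brasco \& Ruffini \cite{BR}.

\begin{lemma}\label{L:hardy}
Let $(\psi,h)=(w_\Omega,1)$, or let $(\psi,h)=(y_{\Omega,\U},f)$ with $0\le f\in L^q(D)$. Then, for all bounded $v\in\W(\Omega)$ and all $\delta>0$,
\[
\int|v|^p\Big(\frac{|\nabla\psi|^p}{(\psi+\delta)^p}+\frac h{(\psi+\delta)^{p-1}}\Big)\le C\|v\|^p .
\]
\end{lemma}

\begin{proof}
We have $\psi\ge0$. Testing its equation with $|v|^p(\psi+\delta)^{1-p}$ bounds the left-hand side by
\[
C\int\Big(\frac{|v||\nabla\psi|}{\psi+\delta}\Big)^{p-1}|\nabla v|+C\int|v|^p .
\]
Now apply the Young and Poincar\'e inequalities.
\end{proof}

\subsection{Distances between sets}
For open $\Omega,\Omega'\subset D$, define
\[
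d(\Omega,\Omega')=\|w_\Omega-w_{\Omega'}\|,\qquad
d_{H^c}(\Omega,\Omega')=\sup_{x\in\R^N}\big|\dist(x,\Omega^c)-\dist(x,\Omega'^c)\big| .
\]
With $\theta$ as in \eqref{theta}, our modulus of stability is
\begin{equation}\label{omega}
\omega(\Omega,\Omega')=
\begin{cases}d(\Omega,\Omega')^\theta,&p\le N,\\ d_{H^c}(\Omega,\Omega')^{\frac{p-N}{p(p-1)}},&p>N.\end{cases}
\end{equation}
Recall that $\W(\Omega_\e)\to\W(\Omega)$ in the sense of Mosco if the following hold.
\begin{enumerate}
\item[$(M_1)$] Each $v\in\W(\Omega)$ is a strong limit of functions $v_\e\in\W(\Omega_\e)$.
\item[$(M_2)$] If $\e_k\to0$, $v_k\in\W(\Omega_{\e_k})$ and $v_k\wto v$, then $v\in\W(\Omega)$.
\end{enumerate}

\section{Setting of the optimal control problem and its solvability}\label{S:set}

Since $B$ may be nonlocal, we have to specify where \eqref{i2} is posed. For a measurable set $E\subset D$, let
\begin{gather*}
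\HH_E(y)=\big\{z\in L^p(D):\ z+\chi_EB(\chi_EF(y,z))=\chi_Eg\big\},\\
I_E(z)=\int_E|z-z_d|^p,
\end{gather*}
where $g,z_d\in L^p(D)$. The natural choices are $E=D$ and $E=\Omega$. Given a nonempty set $U_{ad}\subset\M$, the OCP is
\begin{equation}\label{P}
I^*_{\Omega,E}=\inf\big\{I_E(z):\ \U\in U_{ad},\ y=y_{\Omega,\U},\ z\in\HH_E(y)\big\}.
\end{equation}
The triplets $(\U,y,z)$ in \eqref{P} are called admissible. As in \cite{KM}, $\tau$-convergence of triplets means weak-$*$ convergence of $\U$ and weak convergence of $y$ and $z$.

\begin{definition}
The set $U_{ad}$ is \emph{of solenoidal type} if it is weakly-$*$ closed and the divergences of the columns of its elements form a relatively compact subset of $W^{-1,q}(D)$.
\end{definition}

The control sets of \cite{KM} are of this type. The next lemma is the compensated compactness argument behind that choice (cf.\ \cite{DDK}), stated so as to give strong convergence.

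\begin{lemma}\label{L:sol}
Let $U_{ad}$ be of solenoidal type and let $\U_k\to\U$ weakly-$*$ in $U_{ad}$. Then $A(\U_k,v)\to A(\U,v)$ strongly in $W^{-1,q}(D)$ for every $v\in\W(D)$, and $y_{\Omega,\U_k}\to y_{\Omega,\U}$ strongly.
\end{lemma}

\begin{proof}
The maps $A(\U_k,\cdot)$ are equicontinuous, so we may assume $v\in C_0^\infty(D)$. Then $b=\pw{(\nabla v)}$ is of class $C_0^1$. If $u_{k,j}$ are the columns of $\U_k$, then
\[
\Div(\U_kb)=\sum_jb_j\Div u_{k,j}+\sum_ju_{k,j}\cdot\nabla b_j .
\]
The first sum converges strongly by the compactness assumption. The second converges weakly in $L^q(D)$, hence strongly in $W^{-1,q}(D)$. Finally, with $y=y_{\Omega,\U}$, monotonicity gives
\[
\|y_{\Omega,\U_k}-y\|^{p-1}\le C\|A(\U_k,y)-A(\U,y)\|_{W^{-1,q}(D)}\to0.\qedhere
\]
\end{proof}

\begin{lemma}\label{L:ham}
Let $y_k\to y$ in $\W(D)$ and $|E_k\triangle E|\to0$. Let $z_k\wto z$ and $g_k\to\chi_Eg$ in $L^p(D)$, and suppose that $z_k+\chi_{E_k}B(\chi_{E_k}F(y_k,z_k))=g_k$. Then $z\in\HH_E(y)$.
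\end{lemma}

\begin{proof}
We use Minty's method. Put $F_k=F(y_k,z_k)$ and $g_0=\chi_Eg$. By $(H_1)$, $\langle F_k,z_k-g_k\rangle\le0$. By $(H_2)$ and $(H_3)$, $\langle F_k,\zeta-z_k\rangle\le C_\zeta$ for each $\zeta\in L^p(D)$. Hence
\[
\langle F_k,\zeta-g_0\rangle\le C_\zeta+\|F_k\|_q\|g_k-g_0\|_p .
\]
By the Banach--Steinhaus theorem, $F_k/(1+\|F_k\|_q\|g_k-g_0\|_p)$ is bounded. Therefore $F_k$ is bounded.

Along a subsequence $F_k\wto F_0$. Then $\chi_{E_k}F_k\wto\chi_EF_0$ and $z+\chi_EB(\chi_EF_0)=g_0$. The nonnegative quadratic form $\langle\phi,B\phi\rangle$ is weakly lower semicontinuous, so
\begin{equation}\label{limsup}
\limsup_k\langle F_k,z_k\rangle\le\langle F_0,g_0\rangle-\langle\chi_EF_0,B(\chi_EF_0)\rangle=\langle F_0,z\rangle .
\end{equation}
Fix a large $R$. Passing to the limit in $(H_3)$, we find
\[
\langle F_0-F(y,\zeta),z-\zeta\rangle\ge-C_R([z-\zeta]_R)\quad\text{for }\|\zeta\|_p\le R.
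\]
Take $\zeta=z+t\phi$, divide by $t$, and let $t\downarrow0$. This gives $F_0=F(y,z)$.
\end{proof}

\begin{theorem}\label{T:ex}
If $U_{ad}$ is of solenoidal type and \eqref{P} has an admissible triplet, then it has an optimal one.
\end{theorem}

\begin{proof}
Along a minimizing sequence, $z_k$ is bounded because the cost is. We may thus assume that $\U_k\to\U$ weakly-$*$ and $z_k\wto z$. By Lemmas \ref{L:sol} and \ref{L:ham}, the triplet $(\U,y_{\Omega,\U},z)$ is admissible. It is optimal because $I_E$ is weakly lower semicontinuous.
\end{proof}

\section{Domain perturbations for the state equation}\label{S:dom}

In this section the control is an arbitrary element of $\M$. We first describe the exponent.

\begin{remark}\label{R:theta}
The function minimized in \eqref{theta} tends to $+\infty$ at both ends of the constraint curve. So the minimum is attained, $m>p$, and $0<\theta<1$. A minimizer satisfies
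\begin{equation}\label{lagr}
\frac\lambda{(1-\lambda)^2}=(p-1)^2\frac\mu{(1-\mu)^2}.
\end{equation}
Comparing with $\lambda=\mu$, we see that $\theta=(\alpha/\beta)^{1/2}$ for $p=2$ and $\theta<(\alpha/\beta)^{1/p}$ for $p>2$. The inequality of arithmetic and geometric means, applied to $\lambda+(p-1)\mu$, gives $\theta\sim(p-1)^{(2-p)/p}(\alpha/\beta)^{1/p}$ as $\alpha/\beta\to0$.
\end{remark}

The number $m$ enters through the following inequality. With $m$ replaced by $p$ and $a=1$, it would reduce to Picone's inequality $\mathcal R\ge0$.

\begin{lemma}\label{L:point}
For all $a\in[1,\beta/\alpha]$ and $\xi,\eta\in\R$,
\[
a\,\pw\xi\big((m-p+1)\xi-(m-p)\eta\big)\ \ge\ \pw\eta\big(m\xi-(m-1)\eta\big).
\]
\end{lemma}

\begin{proof}
The case $\eta=0$ is clear. Both sides are even and $p$-homogeneous, so we may take $\eta=1$ and $\xi=\lambda$. We must show that $aG\ge L$, where
\[
G(\lambda)=\pw\lambda\big(1+(m-p+1)(\lambda-1)\big),\qquad L(\lambda)=1+m(\lambda-1).
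\]

We first check that $G\ge L$. For $\lambda\le0$ we have $G\ge0>L$. For $\lambda>0$,
\[
G''(\lambda)=(p-1)\lambda^{p-3}\big(p(m-p+1)\lambda-(p-2)(m-p)\big).
\]
So there is $\lambda_0\in[0,1)$ such that $G$ is concave on $[0,\lambda_0]$ and convex on $[\lambda_0,\infty)$. Since $L$ is the tangent to $G$ at $1$, we have $G\ge L$ on $[\lambda_0,\infty)$. Since $G(0)>L(0)$, concavity extends this to $[0,\lambda_0]$. The lemma follows wherever $G\ge0$.

Now let $G(\lambda)<0$. Then $0<\lambda<1$ and $(m-p+1)(1-\lambda)>1$. Hence $L(\lambda)<0$ and
\[
\mu:=\frac{(m-p+1)(1-\lambda)-1}{m(1-\lambda)-1}\in(0,1).
\]
A direct computation gives
\[
G(\lambda)=\lambda^{p-1}\mu\,L(\lambda),\qquad \frac1{1-\lambda}+\frac{p-1}{1-\mu}=m .
\]
If $\lambda^{p-1}\mu>\alpha/\beta$, then decreasing $\mu$ would give a competitor in \eqref{theta} with value less than $m$. Hence $a\lambda^{p-1}\mu\le1$, and $aG(\lambda)\ge L(\lambda)$.
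\end{proof}

\begin{proposition}\label{P:weak}
Let $\Omega\subset D$ be open, $\U\in\M$ and $w=w_\Omega$. Let $u\in\W(\Omega)$ solve $-\Div(\alpha^{-1}\U\pw{(\nabla u)})=1$ in $\Omega$. Then, for every $t\ge2$,
\begin{equation}\label{weak}
t^m\int_{\{u>2tw\}}|\nabla w|^p+t^{m-1}\int_{\{u>tw\}}u\ \le\ C(p)\int w .
\end{equation}
\end{proposition}

\begin{proof}
Fix $\delta>0$ and put $r=u/(w+\delta)\ge0$. Define
\[
P_1(r)=\begin{cases}r^{m-p+1},&r\le t,\\ t^{m-p}r,&r>t,\end{cases}\qquad
P_2(r)=\begin{cases}r^m,&r\le t,\\ \frac12t^{m-p}\big(r^p+t^p+pt^{p-1}(r-t)\big),&r>t.\end{cases}
\]
These functions are locally Lipschitz and vanish at $0$, and $u,w$ are bounded. Hence $\varphi_i=(w+\delta)P_i(r)$ belongs to $\W(\Omega)$, and
\[
\nabla\varphi_i=P_i'(r)\nabla u+\big(P_i(r)-rP_i'(r)\big)\nabla w .
\]
On $\{r=t\}$ we have $\nabla u=t\nabla w$ a.e., so either one-sided derivative of $P_i$ may be used there. Test the equation for $u$ with $\varphi_1$ and the equation for $w$ with $\varphi_2$. Subtracting, we obtain
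\begin{equation}\label{ident}
\int_\Omega\Gamma=\int_\Omega(w+\delta)\big(P_1(r)-P_2(r)\big),
\end{equation}
where $\Gamma=\alpha^{-1}\U\pw{(\nabla u)}\cdot\nabla\varphi_1-\pw{(\nabla w)}\cdot\nabla\varphi_2$.

On $\{r\le t\}$, with $\xi=\nabla u$ and $\eta=r\nabla w$,
\[
\Gamma=r^{m-p}\Big[\alpha^{-1}\U\pw\xi\cdot\big((m-p+1)\xi-(m-p)\eta\big)-\pw\eta\cdot\big(m\xi-(m-1)\eta\big)\Big].
\]
This is nonnegative by Lemma \ref{L:point}, applied to each coordinate in a basis that diagonalizes $\U(x)$. On $\{r>t\}$, ellipticity and \eqref{breg} give
\[
\Gamma\ge\tfrac12t^{m-p}\big[\mathcal R(\nabla u,r\nabla w)+\mathcal R(\nabla u,t\nabla w)\big]\ge c(p)\,t^{m-p}(r-t)^p|\nabla w|^p .
\]

For the right-hand side of \eqref{ident}, note that $P_1-P_2\le1$ on $[0,t]$. For $r>t$, convexity of $r^p$ gives $P_2(r)\ge t^{m-1}r$, while $P_1(r)\le\frac12t^{m-1}r$ because $t\ge2$. Therefore
\[
c(p)\,t^m\int_{\{r>2t\}}|\nabla w|^p+\tfrac12t^{m-1}\int_{\{r>t\}}u\le\int_\Omega(w+\delta).
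\]
Letting $\delta\downarrow0$ proves \eqref{weak}.
\end{proof}

\begin{theorem}\label{T:main}
Let $\Omega,\Omega'\subset D$ be arbitrary open sets, $\U\in\M$ and $f\in L^\infty(D)$. Then
\begin{equation}\label{est1}
\|y_{\Omega,\U}-y_{\Omega',\U}\|\le C\|f\|_\infty^{1/(p-1)}\,d(\Omega,\Omega')^\theta .
\end{equation}
If $p>N$, then also
\begin{equation}\label{est2}
\|y_{\Omega,\U}-y_{\Omega',\U}\|\le C\|f\|_1^{1/(p-1)}\,d_{H^c}(\Omega,\Omega')^{\frac{p-N}{p(p-1)}} .
\end{equation}
\end{theorem}

\begin{proof}
Write $y=y_{\Omega,\U}$, $w=w_\Omega$, $w'=w_{\Omega'}$ and $d=d(\Omega,\Omega')$. By Lemma \ref{L:red} and symmetry, it suffices to find $v\in X=\W(\Omega)\cap\W(\Omega')$ such that $J_\U(v)-J_\U(y)$ is at most the $p$-th power of the asserted bound.

\smallskip\noindent\textbf{Step 1.} We prove \eqref{est1}. Let $u$ be as in Proposition \ref{P:weak} and let $M=(\|f\|_\infty/\alpha)^{1/(p-1)}$. By comparison, $|y|\le Mu$. For $t\ge2$, put
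\[
v=\max\big\{-4tMw',\ \min\{y,4tMw'\}\big\}.
\]
Since $|v|\le|y|$ and $|v|\le4tMw'$, we have $v\in X$. Moreover, $v=y$ outside the set
\[
Z=\{|y|>4tMw'\}\subset\{u>2tw\}\cup\{w'<w/2\}.
\]
Consequently,
\begin{equation}\label{gap}
J_\U(v)-J_\U(y)\le CM^p\Big(t^p\int_Z|\nabla w'|^p+\int_Zu\Big).
\end{equation}

The function $(w-w')^+$ belongs to $\W(\Omega)$, has norm at most $d$, and exceeds $w/2$ on $\{w'<w/2\}$. Inserting it into Lemma \ref{L:hardy} and letting $\delta\downarrow0$, we get
\[
\int_{\{w'<w/2\}}\big(|\nabla w|^p+w\big)\le Cd^p .
\]
Together with \eqref{weak}, this yields
\begin{align*}
\int_Z|\nabla w'|^p&\le Cd^p+C\int_Z|\nabla w|^p\le C(d^p+t^{-m}),\\
\int_Zu&\le\int_{\{u>2tw\}}u+2t\int_{\{w'<w/2\}}w\le Ct(d^p+t^{-m}).
\end{align*}
Thus the right-hand side of \eqref{gap} is at most $CM^p(t^pd^p+t^{p-m})$. If $d>0$, choose $t=2+d^{-p/m}$. As $d\le C$, this gives the bound $CM^pd^{p\theta}$. If $d=0$, let $t\to\infty$.

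\smallskip\noindent\textbf{Step 2.} Let $p>N$ and $\delta=d_{H^c}(\Omega,\Omega')$. We use continuous representatives. Let $k$ be the maximum of $|y|$ on $\R^N\setminus\Omega'$. It is attained at a point within distance $\delta$ of $\Omega^c$, and $y$ vanishes on $\Omega^c$. Testing the state equation with $T_ky$ gives $\alpha\|T_ky\|^p\le k\|f\|_1$. By Morrey's inequality,
\[
k^p\le C\delta^{p-N}\|T_ky\|^p\le C\delta^{p-N}k\|f\|_1 .
\]
The continuous function $v=y-T_ky$ vanishes outside $\Omega\cap\Omega'$, so $v\in X$. We have $|v|\le|y|$, and a.e.\ $\nabla v$ equals $\nabla y$ or $0$. Hence
\[
J_\U(v)-J_\U(y)\le k\|f\|_1\le C\|f\|_1^q\,\delta^{\frac{p-N}{p-1}}.\qedhere
\]
\end{proof}

The next corollary identifies the convergence defined by $d$. That torsion functions characterize the convergence of Dirichlet problems is classical \cite{DM1}. What we need later is the uniformity in (iii).

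\begin{corollary}\label{C:mosco}
For open sets $\Omega_\e,\Omega\subset D$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\W(\Omega_\e)\to\W(\Omega)$ in the sense of Mosco;
\item[(ii)] $d(\Omega_\e,\Omega)\to0$;
\item[(iii)] $\sup_{\U\in\M}\|y_{\Omega_\e,\U}-y_{\Omega,\U}\|\to0$ for every $f\in W^{-1,q}(D)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), every weak cluster point of $w_{\Omega_\e}$ minimizes $\frac1p\|v\|^p-\int v$ on $\W(\Omega)$. So $w_{\Omega_\e}\wto w_\Omega$, and $\|w_{\Omega_\e}\|^p=\int w_{\Omega_\e}\to\|w_\Omega\|^p$. Uniform convexity gives (ii).

Assertion (iii) follows from (ii) by \eqref{est1}, \eqref{data} and the density of $L^\infty(D)$ in $W^{-1,q}(D)$.

Assume (iii) and fix $\U$. For $v\in\W(\Omega)$, the choice $f=A(\U,v)$ gives $(M_1)$. Let $v_k\wto v$ be as in $(M_2)$, and again take $f=A(\U,v)$. The solutions $y_k$ in $\Omega_{\e_k}$ converge strongly to $y=y_{\Omega,\U}$, and $\langle A(\U,y_k)-A(\U,v),y_k-v_k\rangle=0$. In the limit, monotonicity gives $v=y\in\W(\Omega)$.
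\end{proof}

The exponents in \eqref{omega} cannot be increased, even for a fixed limit domain and a fixed scalar control.

\begin{theorem}\label{T:sharp}
Let $N\ge1$, $p\ge2$ and $f=1$. There exist open sets $\Omega_k\subset\Omega\subset D$, all containing a fixed ball, and a control $\U=a(x)\mathrm{Id}$ with $a(x)\in\{\alpha,\beta\}$, such that $d(\Omega_k,\Omega)\to0$, $0<\omega(\Omega_k,\Omega)\to0$, and
\[
\frac{\|y_{\Omega_k,\U}-y_{\Omega,\U}\|}{\omega(\Omega_k,\Omega)^{\kappa}}\longrightarrow\infty\qquad\text{for every }\kappa>1 .
\]
\end{theorem}

The construction is carried out in the Appendix.

\section{Mosco-stability and its rate}\label{S:mosco}

Let $\Omega_\e\subset D$ be open, let $E_\e\subset D$ be measurable, and let $0\le\eta_\e\to0$. The perturbed problem is to minimize $I_{E_\e}(z)$ subject to
\begin{equation}\label{Pe}
\begin{gathered}
\U\in U_{ad},\qquad y=y_{\Omega_\e,\U},\qquad z=\chi_{E_\e}z,\\
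\big\|z+\chi_{E_\e}B(\chi_{E_\e}F(y,z))-\chi_{E_\e}g\big\|_p\le\eta_\e .
\end{gathered}
\end{equation}
We denote its infimum by $I^*_\e$. For $\eta_\e=0$ this is problem \eqref{P} for $(\Omega_\e,E_\e)$. The following definition is that of \cite{KM}, strengthened to cover almost optimal triplets.

\begin{definition}\label{D:stab}
Problem \eqref{P} is \emph{Mosco-stable} along \eqref{Pe} if $I^*_\e\to I^*_{\Omega,E}<\infty$ and the following holds. Whenever $\e_k\to0$, the triplets $(\U_k,y_k,z_k)$ satisfy \eqref{Pe} for $\e=\e_k$, and $I_{E_{\e_k}}(z_k)-I^*_{\e_k}\to0$, a subsequence $\tau$-converges to an optimal triplet of \eqref{P}.
\end{definition}

We call an admissible triplet $(\U,y,z)$ of \eqref{P} \emph{attainable} if, whenever $y_\e\to y$ strongly, there are $z_\e\in\HH_{E_\e}(y_\e)$, for small $\e$, with $z_\e\to z$ strongly. For $E_\e=E=D$, property $(\mathfrak B)$ of \cite{KM} makes every admissible triplet attainable.

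\begin{theorem}\label{T:stab}
Let $U_{ad}$ be of solenoidal type, let $f\in W^{-1,q}(D)$, and let \eqref{P} have an admissible triplet. Suppose that $d(\Omega_\e,\Omega)\to0$, that $|E_\e\triangle E|\to0$, and that one of the following holds:
\begin{enumerate}
\item[(a)] at least one optimal triplet of \eqref{P} is attainable;
\item[(b)] $f\in L^\infty(D)$, $E_\e=E$, each map $F(\cdot,z)$ is Lipschitz on bounded sets, $\eta_\e>0$, and $\omega(\Omega_\e,\Omega)/\eta_\e\to0$.
\end{enumerate}
Then \eqref{P} is Mosco-stable. Moreover, along the subsequences in Definition \ref{D:stab}, $y_k$ converges strongly in $\W(D)$ and $z_k$ converges strongly in $L^p(D)$.
\end{theorem}

\begin{proof}
An optimal triplet $(\U^0,y^0,z^0)$ exists by Theorem \ref{T:ex}; in case (a) we take an attainable one. By Corollary \ref{C:mosco}, $y_\e=y_{\Omega_\e,\U^0}\to y^0$ strongly. In case (a), choose $z_\e\in\HH_{E_\e}(y_\e)$ with $z_\e\to z^0$. In case (b), take $z_\e=z^0$. By Theorem \ref{T:main} its residual in \eqref{Pe} is $O(\omega(\Omega_\e,\Omega))$, hence at most $\eta_\e$ for small $\e$. In both cases,
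\begin{equation}\label{ub}
\limsup_{\e\to0}I^*_\e\le I^*_{\Omega,E}.
\end{equation}

Let $(\U_k,y_k,z_k)$ be as in Definition \ref{D:stab}. By \eqref{ub}, $z_k$ is bounded. Along a subsequence, $\U_k\to\U$ weakly-$*$ and $z_k\wto z$. With $y=y_{\Omega,\U}$, Corollary \ref{C:mosco} and Lemma \ref{L:sol} give
\[
\|y_k-y\|\le\|y_{\Omega_{\e_k},\U_k}-y_{\Omega,\U_k}\|+\|y_{\Omega,\U_k}-y\|\to0 .
\]
Lemma \ref{L:ham} then gives $z\in\HH_E(y)$. Since $z_k-\chi_{E_{\e_k}}z_d\wto z-\chi_Ez_d$, we have
\[
I^*_{\Omega,E}\le I_E(z)\le\liminf_kI_{E_{\e_k}}(z_k)\le\limsup_kI^*_{\e_k}\le I^*_{\Omega,E}.
\]
So $(\U,y,z)$ is optimal. The norms of $z_k-\chi_{E_{\e_k}}z_d$ converge to the norm of the weak limit, so $z_k\to z$ strongly. Almost optimal triplets exist along every sequence $\e_k\to0$, and therefore $I^*_\e\to I^*_{\Omega,E}$.
\end{proof}

\begin{remark}\label{R:comp}
Both classes of perturbations in \cite{KM} give Mosco convergence of the Sobolev spaces; see \cite{BT} and the proof of \cite[Proposition 4.3]{KM}. In the proof of \cite[Theorem 5.2]{KM}, a support condition on $g$ and $z_d$ is used to move the Hammerstein equation and the cost to $D$, where $(\mathfrak B)$ is imposed. In that form, \cite[Theorem 5.3]{KM} is contained in Theorem \ref{T:stab}(a) with $E_\e=E=D$ and $\eta_\e=0$. The properties $(\mathfrak M)$ and $(\mathfrak A)$ assumed there are not needed.
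\end{remark}

For positive sources, the condition on the domains is necessary for each individual problem.

\begin{theorem}\label{T:nec}
Let $U_{ad}$ be of solenoidal type and let $f\in L^q(D)$ be positive a.e. If \eqref{P} is Mosco-stable along \eqref{Pe}, then $d(\Omega_\e,\Omega)\to0$.
\end{theorem}

\begin{proof}
Every sequence $\e_k\to0$ has a subsequence for which there are controls $\U_k\to\U$ weakly-$*$ with $y_k:=y_{\Omega_{\e_k},\U_k}\wto y:=y_{\Omega,\U}$. This is all we use. By Corollary \ref{C:mosco}, it suffices to prove Mosco convergence along this subsequence.

The energy identities give $J_{\U_k}(y_k)=-\frac1q\int fy_k\to J_\U(y)$. Also $J_{\U_k}(y)\to J_\U(y)$. By \eqref{conv} and Lemma \ref{L:sol},
\[
c\|y_k-y\|^p\le J_{\U_k}(y_k)-J_{\U_k}(y)-\langle A(\U_k,y)-f,y_k-y\rangle\to0 .
\]

Let $Y$ be the closed subspace of all strong limits of sequences $v_k\in\W(\Omega_{\e_k})$. We claim that a bounded $v\in\W(D)$ belongs to $Y\cap\W(\Omega)$ if
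\begin{equation}\label{star}
\sup_{\delta>0}\int|v|^p\Big(\frac{|\nabla y|^p}{(y+\delta)^p}+\frac f{(y+\delta)^{p-1}}\Big)<\infty .
\end{equation}
Indeed, $v^\delta=vy/(y+\delta)$ belongs to $\W(\Omega)$. It also belongs to $Y$, as the strong limit of $vy_k/(y_k+\delta)$. The first term in \eqref{star} shows that $v^\delta$ is bounded in $\W(D)$. The second shows that $v=0$ a.e.\ on $\{y=0\}$. Hence $v^\delta\wto v$, which proves the claim.

By Lemma \ref{L:hardy}, every bounded $v\in\W(\Omega)$ satisfies \eqref{star}. This gives $(M_1)$. If $v_k\wto v$ as in $(M_2)$, apply Lemma \ref{L:hardy} to $T_nv_k$ and $y_k$. By Fatou's lemma, $T_nv$ satisfies \eqref{star}. Thus $T_nv\in\W(\Omega)$ for all $n$, and $(M_2)$ follows.
\end{proof}

We turn to the rate for the optimal values. By \eqref{data}, all states lie in a ball $\{\|y\|\le R\}$ that does not depend on $\Omega$ or $\U$. We use the following quantitative form of $(\mathfrak B)$, with $0<\sigma\le1$ and a constant $L$.
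\begin{enumerate}
\item[$(\mathfrak B_\sigma)$] If $\|y\|,\|y'\|\le R$, then $\HH_E(y)\ne\emptyset$, and $\dist(z,\HH_E(y'))\le L\|y-y'\|^\sigma$ for all $z\in\HH_E(y)$.
\end{enumerate}
Let $j_\Omega(\U)=\inf\{I_E(z)^{1/p}:z\in\HH_E(y_{\Omega,\U})\}$ be the reduced cost.

\begin{theorem}\label{T:rate}
Let $U_{ad}$ be any nonempty subset of $\M$, let $f\in L^\infty(D)$, and assume $(\mathfrak B_\sigma)$. Then, for all open $\Omega,\Omega'\subset D$,
\begin{equation}\label{rate}
\big|(I^*_{\Omega,E})^{1/p}-(I^*_{\Omega',E})^{1/p}\big|\le\sup_{\U\in\M}|j_\Omega(\U)-j_{\Omega'}(\U)|\le C_*\,\omega(\Omega,\Omega')^\sigma,
\end{equation}
where $C_*=CL\|f\|_\infty^{\sigma/(p-1)}$. A control that minimizes $j_{\Omega'}$ on $U_{ad}$ up to an error $\delta$ minimizes $j_\Omega$ up to the error $\delta+2C_*\omega(\Omega,\Omega')^\sigma$.
\end{theorem}

\begin{proof}
The number $j_\Omega(\U)$ is the distance in $L^p(D)$ from $\chi_Ez_d$ to $\HH_E(y_{\Omega,\U})$. By $(\mathfrak B_\sigma)$,
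\[
|j_\Omega(\U)-j_{\Omega'}(\U)|\le L\|y_{\Omega,\U}-y_{\Omega',\U}\|^\sigma .
\]
Apply Theorem \ref{T:main} and take infima over $U_{ad}$.
\end{proof}

If the second problem is posed on another set $E'$, the same proof adds two terms to the bound. They are $\|\chi_{E\triangle E'}z_d\|_p$ and the supremum, over $\|y\|\le R$, of the Hausdorff distance between $\HH_E(y)$ and $\HH_{E'}(y)$.

\begin{remark}
Consider the model $F(y,z)=|y|^{p-2}y+|z|^{p-2}z$ of \cite{KM}, with any $B$ satisfying $(H_1)$. In the unknown $\chi_EF(y,z)\in L^q(E)$, the Hammerstein equation is monotone, continuous and coercive, so it is solvable. Solutions $z,z'$ for states $y,y'$ satisfy $\langle F(y,z)-F(y',z'),z-z'\rangle\le0$. This gives uniqueness, and $(\mathfrak B_\sigma)$ with $\sigma=1/(p-1)$.

In this model every admissible triplet is attainable if $|E_\e\triangle E|\to0$. Indeed, $z_\e$ is bounded because $\langle F(y_\e,z_\e),z_\e-\chi_{E_\e}g\rangle\le0$. It converges weakly by Lemma \ref{L:ham}, and \eqref{limsup} gives convergence of the norms.
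\end{remark}

\begin{proposition}
Let $N\ge1$ and $p\ge2$. For each $\sigma\in(0,1]$, the power of $\omega$ in \eqref{rate} cannot be increased. Moreover, if the conditions on $\eta_\e$ in Theorem \ref{T:stab}(b) are replaced by $0\le\eta_\e\le\omega(\Omega_\e,\Omega)^\kappa$ with $\kappa>1$, then Mosco-stability can fail. In particular, hypothesis (a) cannot simply be omitted when $\eta_\e=0$.
\end{proposition}

\begin{proof}
Take $\Omega_k,\Omega,\U$ from Theorem \ref{T:sharp} and a ball $G\subset\bigcap_k\Omega_k$. Let $U_{ad}=\{\U\}$, $f=1$, $g=z_d=0$ and $E=D$. Write $\bar\phi$ for the mean of $\phi$ over $G$, and set
\[
S(y)=\|y-y_{\Omega,\U}\|,\qquad B\phi=\bar\phi\,\chi_G,\qquad F(y,z)=h(S(y),\bar z)\chi_G .
\]
Then $\HH_E(y)=\{t\chi_G:t+h(S(y),t)=0\}$. Put $S_k=S(y_{\Omega_k,\U})$. Both choices of $h$ below satisfy $(H_2)$ and $(H_3)$, with $[z]_R=|\bar z|$ and $C_R$ quadratic.

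For $h(S,t)=-S^\sigma$, condition $(\mathfrak B_\sigma)$ holds, and the left-hand side of \eqref{rate} equals $|G|^{1/p}S_k^\sigma$. The first claim follows from Theorem \ref{T:sharp}.

For $h(S,t)=(t-1)(t^2+S)-t$, the operator $F$ is Lipschitz in $y$, and $I^*_{\Omega,E}=0$. Averaging the residual in \eqref{Pe} over $G$ gives $|\bar z-1|\le|G|^{-1/p}\eta_k/S_k\to0$. Hence $\liminf_kI^*_k\ge|G|>0$.
\end{proof}

\section{Appendix}

\begin{remark}\label{R:meas}
For nonlocal $B$ and $E_\e=\Omega_\e$, the condition $|E_\e\triangle E|\to0$ in Theorem \ref{T:stab} does not follow from $d(\Omega_\e,\Omega)\to0$, and stability can fail when it is violated. Take $p=2$, $B\phi=\phi+\int\phi$, $F(y,z)=z$ and $g=\chi_\Omega$. On a set $E\supset\Omega$, the only solution is
\[
z=\frac12\Big(\chi_\Omega-\frac{|\Omega|}{2+|E|}\chi_E\Big).
\]
Let $\Omega_\e$ be the union of a ball $\Omega$ and a fixed disjoint cube cut into open slabs of width at most $\e$. Then $d(\Omega_\e,\Omega)\to0$. However, $z_\e|_\Omega$ does not depend on $\e$ and differs from the solution for $E=\Omega$.
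\end{remark}

In what follows, $\rho=(\sum_i|x_i-x_i^0|^q)^{1/q}$ is the $\ell^q$-distance from a given centre $x^0$. We have $|\nabla\rho|=1$ and $\pw{(\nabla\rho)}=(x-x^0)/\rho$. Hence, for nondecreasing $\phi$,
\begin{equation}\label{radial}
\Delta_p\phi(\rho)=\rho^{1-N}\big(\rho^{N-1}\phi'(\rho)^{p-1}\big)' .
\end{equation}

\subsection{Perforations with two conductivities}
We need a version of the construction of Cioranescu \& Murat \cite{CM} in which the coefficient near the holes differs from the coefficient in the bulk. That such a change affects only the zero-order term of the limit is a known effect; cf.\ \cite{DM2}. We include a proof for our operator.

\begin{lemma}\label{L:hom}
Let $2\le p\le N$, and let $0\le V\in L^\infty(\R^N)$ have compact support. There are compact sets $K_n$ and $S_n$ with the following property. For every open $O\subset D$ and all constants $a,b>0$ and $e\ge0$, the minimum of
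\[
\frac1p\int\Big((a\chi_{S_n}+b\chi_{S_n^c})|\nabla v|^p+e|v|^p\Big)-\int v\qquad\text{on }\W(O\setminus K_n)
\]
converges to the minimum of
\[
\frac1p\int\Big(b|\nabla v|^p+(aV+e)|v|^p\Big)-\int v\qquad\text{on }\W(O),
\]
and the minimizers converge weakly in $\W(D)$.
\end{lemma}

\begin{proof}
Tile $\R^N$ by cubes $Q_j$ of side $2\ell$, where $\ell=1/n$. Keep the finitely many cubes with $\int_{Q_j}V>0$. In $Q_j$, measure $\rho$ from the centre, and put $\mathcal B_j=\{\rho<\ell\}\subset Q_j$ and $c_j=|\mathcal B_j|^{-1}\int_{Q_j}V$. Then $V_n=\sum_jc_j\chi_{\mathcal B_j}$ is bounded and converges weakly-$*$ to $V$. Define
\[
\psi_n=\bigg(1-\int_\rho^\ell\Big(\frac{c_j(\ell^N-s^N)}{Ns^{N-1}}\Big)^{\frac1{p-1}}ds\bigg)^+\ \text{ in }\mathcal B_j,\qquad\psi_n=1\ \text{ elsewhere}.
\]
Because $p\le N$, the integral diverges as $\rho\to0$. So $\psi_n$ vanishes near each centre and is Lipschitz. Let $K_n=\{\psi_n=0\}$.

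By \eqref{radial}, and since the flux vanishes on $\partial\mathcal B_j$, we have $-\Delta_p\psi_n=V_n$ in $\R^N\setminus K_n$. Let $S_n$ be the union of the sets $\{\rho\le\ell^{1+1/N}\}$. Then $|S_n|\to0$. Outside $S_n$ we have $|\nabla\psi_n|^{p-1}=O(\ell^{1/N})$, and $\psi_n\to1$ uniformly there. Integration by parts gives
\[
\int_{\mathcal B_j}|\nabla\psi_n|^p=c_j\int_{\mathcal B_j}\psi_n=(1+o(1))\int_{Q_j}V,
\]
uniformly in $j$. Thus $|\nabla\psi_n|^p\,dx\to V\,dx$ weakly as measures. For $v\in C_0^\infty(O)$, the functions $\psi_nv\in\W(O\setminus K_n)$ therefore converge to $v$ in $L^p$ and satisfy
\begin{equation}\label{rec}
\int_{S_n}|\nabla(\psi_nv)|^p\to\int V|v|^p,\qquad\int_{S_n^c}|\nabla(\psi_nv)|^p\to\int|\nabla v|^p .
\end{equation}

Next, let $v\in C_0^\infty(O\setminus K_n)$. Test the equation for $\psi_n$ with $|v|^p\psi_n^{1-p}$, and put $\eta=v\nabla\psi_n/\psi_n$. We use $\mathcal R(\nabla v,\eta)\ge0$ on $S_n$, and the uniform smallness of $\nabla\psi_n/\psi_n$ outside $S_n$. This gives
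\[
\int V_n|v|^p\le\int\big(p\,\pw\eta\cdot\nabla v-(p-1)|\eta|^p\big)\le\int_{S_n}|\nabla v|^p+o(1)\|v\|^p,
\]
with $o(1)$ independent of $v$. By density, the resulting inequality holds on $\W(O\setminus K_n)$. If $v_n\in\W(O\setminus K_n)$ and $v_n\wto v$, then $v_n\to v$ in $L^p$ and $\chi_{S_n^c}\nabla v_n\wto\nabla v$. Hence
\begin{equation}\label{lsc}
\liminf_n\int_{S_n}|\nabla v_n|^p\ge\int V|v|^p,\qquad\liminf_n\int_{S_n^c}|\nabla v_n|^p\ge\int|\nabla v|^p .
\end{equation}

The minimizers are bounded in $\W(O)$. By \eqref{rec}, \eqref{lsc} and the density of $C_0^\infty(O)$, the minima converge, and every weak cluster point minimizes the limit functional. That functional is strictly convex, so the whole sequence converges.
\end{proof}

\subsection{Proof of Theorem \ref{T:sharp} for $p\le N$}
Fix $\vartheta>\theta$ and a ball $D_0\subset D$. In Steps 1--4 we find open sets $G'\subset G\subset D_0$ and a control $\U=a(x)\mathrm{Id}$, $a(x)\in\{\alpha,\beta\}$, such that $d(G,G')$ is positive and as small as we wish, and
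\begin{equation}\label{goal}
\|y_{G,\U}-y_{G',\U}\|\ge d(G,G')^\vartheta .
\end{equation}
Constants may now depend on $\vartheta$ and $D_0$, but not on the small parameter $\delta$.

\smallskip\noindent\textbf{Step 1.} We choose the exponents and a potential. For $s>1$, put
\[
b(s)=(p-1)s^{p-1}(s-1),\qquad\gamma(s)=ps-p+1 .
\]
A minimizer in \eqref{theta} has $\lambda\ge\mu$, by \eqref{lagr}. Increase $\lambda$ slightly, so that $\lambda>\mu$ and $\lambda^{p-1}\mu>\alpha/\beta$. Set $s=(1-\mu)/(\lambda-\mu)$ and $s'=\lambda s$. Then $s'-1=\mu(s-1)>0$, and so $b(s')=\lambda^{p-1}\mu\,b(s)$. If the increase of $\lambda$ is small enough,
\begin{equation}\label{ss}
b_0:=\frac\beta\alpha\,b(s')>b(s),\qquad
\frac{\gamma(s')}{\gamma(s)}=1-p\Big(\frac1{1-\lambda}+\frac{p-1}{1-\mu}\Big)^{-1}<\vartheta .
\end{equation}

Fix a closed cube $Q\subset D_0$ of side $4\ell_0$. Put $r=\delta^s$ and $\ell=\ell_0r^{1-p/N}$, so that $\ell/r\to\infty$ as $\delta\to0$. Place in $Q$ disjoint balls $\{\rho<\ell\}$ whose number is comparable to $r^{p-N}$. In each of them write $t=\rho/r-1+\delta$. With unions taken over all these balls, define
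\[
O=D_0\setminus\bigcup\{t\le\delta\},\qquad O'=D_0\setminus\bigcup\{t\le2\delta\}.
\]
Let $V=b_0(rt)^{-p}$ on the shells $\{r<\rho<2r\}$, and $V=0$ elsewhere. For fixed $\delta$, $V$ is bounded. On these shells $0<rt/\rho\le t$, and \eqref{radial} gives, for $\nu>1$,
\begin{equation}\label{power}
\Delta_p(t^\nu)=\Big(b(\nu)+(N-1)\nu^{p-1}\frac{rt}\rho\Big)(rt)^{-p}\,t^{\nu(p-1)} .
\end{equation}

\smallskip\noindent\textbf{Step 2.} Let $\mathcal E(v)=\frac1p\int(|\nabla v|^p+V|v|^p)-\int v$. We show that
\begin{equation}\label{upper}
\min_{\W(O')}\mathcal E-\min_{\W(O)}\mathcal E\le C\delta^{\gamma(s)} .
\end{equation}
The minimizer $w$ on $\W(O)$ solves $-\Delta_pw+Vw^{p-1}=1$, and $0\le w\le M:=\|w_D\|_\infty$. Fix $t_0\in(0,1)$ with $b(s)+(N-1)s^{p-1}t_0<b_0$. By \eqref{power}, for small $\delta$ the function $\Psi=M(t/t_0)^s$ satisfies
\[
-\Delta_p\Psi+V\Psi^{p-1}\ge c\,r^{-p}\delta^{s(p-1)}=c\,\delta^{-s}\ge1\quad\text{on }\{\delta<t<t_0\}.
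\]
Also $w\le\Psi$ on the boundary of this shell. By comparison, $w\le C_1\delta^s$ on the set $\Sigma=\bigcup\{\delta<t<4\delta\}$, whose measure is comparable to $r^p\delta$.

Let $v=\min\{w,\,C_1\delta^{s-1}(t-2\delta)^+\}$ on $\Sigma$, and $v=w$ elsewhere. The two formulas agree where $3\delta\le t<4\delta$, so $v\in\W(O')$. Since $0\le v\le w$,
\[
\mathcal E(v)-\mathcal E(w)\le C|\Sigma|\big(r^{-p}\delta^{p(s-1)}+\delta^s\big)\le C\delta^{\gamma(s)} .
\]

\smallskip\noindent\textbf{Step 3.} Let $0\le y\in\W(O)$ solve $-\beta\Delta_py+(1+\alpha V)y^{p-1}=1$. We show that
\begin{equation}\label{lower}
\int_{O\setminus O'}|\nabla y|^p\ge c\,|\log\delta|^{-p}\,\delta^{\gamma(s')} .
\end{equation}
In each ball define $\phi=0$ for $\rho\le r$, and $\phi=t^{s'}-\delta^{s'}$ for $r\le\rho\le2r$. Continue $\phi$ to $2r\le\rho\le\ell$ by the equation
\[
\rho^{N-1}(\phi')^{p-1}=\Lambda(\ell^N-\rho^N),
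\]
choosing $\Lambda$ so that $\phi$ is $C^1$ at $\rho=2r$. Then $\Lambda\le Cr^{N-p}\ell^{-N}\le C$. For $2r\le\rho\le\ell$ we have
\[
\Delta_p\phi=-N\Lambda,\qquad\phi'\le C(r^{N-p}\rho^{1-N})^{1/(p-1)}\le C/\rho .
\]
Hence $0\le\phi\le C|\log\delta|$. Outside the balls, extend $\phi$ by the constant $\phi(\ell)$. Its flux is continuous in $O$. By \eqref{ss} and \eqref{power}, $\beta\Delta_p\phi\ge\alpha V\phi^{p-1}$ on the shells $\{r<\rho<2r\}$.

Fix $\zeta\in C_0^\infty(D_0)$ with $0\le\zeta\le1$ and $\zeta=1$ near $Q$. For $k>0$, the function $Y=k\zeta\phi\in\W(O)$ satisfies
\[
-\beta\Delta_pY+(1+\alpha V)Y^{p-1}\le C(k|\log\delta|)^{p-1}\quad\text{in }O.
\]
For $k=c/|\log\delta|$ with $c$ small, comparison gives $y\ge Y$. The set $O\setminus O'$ consists of shells of thickness $r\delta$, and $y$ vanishes on their inner boundaries. The Poincar\'e inequality along rays gives
\[
\int_{O\setminus O'}|\nabla y|^p\ge c(r\delta)^{-p}\int_{O\setminus O'}Y^p\ge c(r\delta)^{-p}\,r^p\delta\,k^p\delta^{ps'},
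\]
which is \eqref{lower}.

\smallskip\noindent\textbf{Step 4.} For fixed $\delta$, apply Lemma \ref{L:hom} to $V$. Put
\[
G_n=O\setminus K_n,\qquad G_n'=O'\setminus K_n,\qquad\U_n=(\alpha\chi_{S_n}+\beta\chi_{S_n^c})\mathrm{Id}.
\]
By \eqref{breg}, $d(G_n,G_n')^p$ is at most $C$ times the difference between the minima of $\frac1p\|v\|^p-\int v$ on $\W(G_n')$ and on $\W(G_n)$. The lemma with $(a,b,e)=(1,1,0)$ and \eqref{upper} give
\[
\limsup_nd(G_n,G_n')^p\le C\delta^{\gamma(s)} .
\]
The lemma with $(a,b,e)=(\alpha,\beta,1)$ gives $y_{G_n,\U_n}\wto y$. Since $y_{G_n',\U_n}$ vanishes on $O\setminus O'$, \eqref{lower} gives
\[
\liminf_n\|y_{G_n,\U_n}-y_{G_n',\U_n}\|^p\ge c\,|\log\delta|^{-p}\delta^{\gamma(s')} .
\]
As $\gamma(s')<\vartheta\gamma(s)$, inequality \eqref{goal} holds if we take first $\delta$ small and then $n$ large. The two states differ, so $d(G_n,G_n')>0$ by \eqref{est1}.

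\smallskip\noindent\textbf{Step 5.} Choose pairwise disjoint balls $D_*,D_1,D_2,\dots$ in $D$. In $D_k$, take sets $G'_{(k)}\subset G_{(k)}$ and a coefficient $a_k$ that satisfy \eqref{goal} with $\vartheta=\theta(1+1/k)$ and $0<d(G_{(k)},G'_{(k)})\le1/k$. Let $\Omega=D_*\cup\bigcup_kG_{(k)}$, and obtain $\Omega_k$ from $\Omega$ by replacing $G_{(k)}$ with $G'_{(k)}$. Let $a=a_k$ on $D_k$ and $a=\alpha$ elsewhere.

The Dirichlet problems decouple over the balls. Hence $0<d(\Omega_k,\Omega)\le1/k$ and
\[
\|y_{\Omega_k,\U}-y_{\Omega,\U}\|\ge\omega(\Omega_k,\Omega)^{1+1/k}.
\]
This proves the theorem for $p\le N$.\qed

\subsection{Proof of Theorem \ref{T:sharp} for $p>N$}
Let $\{\rho\le R\}\subset D$ and $\U=\alpha\,\mathrm{Id}$. Put $\Omega=\{0<\rho<R\}$ and $\Omega_k=\{\delta_k<\rho<R\}$, where $\delta_k=R/(k+1)$. The sets $\Omega_k$ exhaust $\Omega$, so $d(\Omega_k,\Omega)\to0$ by Corollary \ref{C:mosco}. Also, $d_{H^c}(\Omega_k,\Omega)$ is comparable to $\delta_k$.

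Put $\nu=(p-N)/(p-1)$. Let $\phi\ge0$ be smooth on $(0,R]$, equal to $\rho^\nu$ near $0$, and zero near $R$. Then $\phi(\rho)\in\W(\Omega)$. By \eqref{radial}, $\Delta_p\phi$ vanishes near the puncture and is bounded in $\Omega$. By comparison, $y_{\Omega,\U}\ge c\phi$.

For large $k$, the function $y_{\Omega,\U}-y_{\Omega_k,\U}$ therefore vanishes at the centre and is at least $c\delta_k^\nu$ on $\{\rho=\delta_k\}$. Morrey's inequality gives
\[
\|y_{\Omega,\U}-y_{\Omega_k,\U}\|\ge c\,\delta_k^{\nu-1+N/p}=c\,\delta_k^{\nu/p}\ge c\,\omega(\Omega_k,\Omega).
\]
This proves the theorem for $p>N$.\qed

\begin{thebibliography}{99}

\bibitem{AH} W. Allegretto and Y. X. Huang, \emph{A Picone's identity for the $p$-Laplacian and applications}, Nonlinear Anal. \textbf{32} (1998), 819--830.

\bibitem{AB} J. M. Arrieta and G. Barbatis, \emph{Stability estimates in $H^1_0$ for solutions of elliptic equations in varying domains}, Math. Methods Appl. Sci. \textbf{37} (2014); arXiv:1205.2027.

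\bibitem{As} K. Astala, \emph{Area distortion of quasiconformal mappings}, Acta Math. \textbf{173} (1994), 37--60.

\bibitem{BR} L. Brasco and B. Ruffini, \emph{Compact Sobolev embeddings and torsion functions}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{34} (2017), 817--843.

\bibitem{Bu} D. Bucur, \emph{Uniform concentration-compactness for Sobolev spaces on variable domains}, J. Differential Equations \textbf{162} (2000), 427--450.

\bibitem{BT} D. Bucur and P. Trebeschi, \emph{Shape optimisation problems governed by nonlinear state equations}, Proc. Roy. Soc. Edinburgh Sect. A \textbf{128} (1998), 945--963.

\bibitem{Bur} D. L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab. \textbf{12} (1984), 647--702.

\bibitem{CC} C. Calvo-Jurado and J. Casado-D\'iaz, \emph{The limit of Dirichlet systems for variable monotone operators in general perforated domains}, J. Math. Pures Appl. \textbf{81} (2002), 471--493.

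\bibitem{CM} D. Cioranescu and F. Murat, \emph{A strange term coming from nowhere}, in Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997, 45--93.

\bibitem{DM1} G. Dal Maso and F. Murat, \emph{Asymptotic behaviour and correctors for Dirichlet problems in perforated domains with homogeneous monotone operators}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. \textbf{24} (1997), 239--290.

\bibitem{DM2} G. Dal Maso and F. Murat, \emph{Asymptotic behaviour and correctors for linear Dirichlet problems with simultaneously varying operators and domains}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{21} (2004), 445--486.

\bibitem{Dan} E. N. Dancer, \emph{The effect of domain shape on the number of positive solutions of certain nonlinear equations}, J. Differential Equations \textbf{74} (1988), 120--156.

\bibitem{DDK} C. D'Apice, U. De Maio and O. P. Kogut, \emph{On shape stability of Dirichlet optimal control problems in coefficients for nonlinear elliptic equations}, Adv. Differential Equations \textbf{15} (2010), 689--720.

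\bibitem{Dav} E. B. Davies, \emph{Sharp boundary estimates for elliptic operators}, Math. Proc. Cambridge Philos. Soc. \textbf{129} (2000), 165--178.

\bibitem{HKM} J. Heinonen, T. Kilpel\"ainen and O. Martio, \emph{Nonlinear Potential Theory of Degenerate Elliptic Equations}, Oxford University Press, 1993.

\bibitem{KM} O. P. Kupenko and R. Manzo, \emph{Shape stability of optimal control problems in coefficients for coupled system of Hammerstein type}, Discrete Contin. Dyn. Syst. Ser. B \textbf{20} (2015), no. 9; arXiv:1701.06611.

\bibitem{Sa} N. Sato, \emph{Asymptotic analysis of Dirichlet problems in supercritically perforated domains via quantification by torsional rigidity}, preprint (2026), arXiv:2610.33621.

\bibitem{SS} G. Savar\'e and G. Schimperna, \emph{Domain perturbations and estimates for the solutions of second order elliptic equations}, J. Math. Pures Appl. \textbf{81} (2002), 1071--1112.

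\end{thebibliography}
\end{document}
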